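# On the coverage of $t$-based confidence intervals under positive correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive correlation is widely believed to make the $t$-based confidence interval for a normal mean undercover. We ask whether this is true in finite samples, for every pattern of nonnegative correlations. It is true for every sample size $n$ at confidence levels up to 98%, and false at 99% when $n=3$. For each $n\ge5$ we determine the exact critical level $1-\alpha_n$, and we show that $\alpha_n\sim\pi^{-1/2}n^{-1/4}e^{-\sqrt n-3/2}$. For $n\ge100$ we also find the largest possible coverage at every level. It is attained when some observations equal the normalized sum of the others, which are independent.

## 1 Introduction

Let $X=(X_1,\dots,X_n)'\sim N_n(\theta\mathbf 1,\sigma^2\Sigma)$, where $\Sigma$ belongs to the set $\mathcal C_n$ of correlation matrices with nonnegative entries $\rho_{ij}$. With $\overline X$ and $S_n^2$ the sample mean and variance, the usual interval for $\theta$ is
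$$
\left[\overline X-t\frac{S_n}{\sqrt n},\ \overline X+t\frac{S_n}{\sqrt n}\right],\qquad t=t_{n-1,1-\alpha/2}. \tag{1}
$$
Zhang and Fang [1] compare (1) with the interval built from the means of $m$ groups of size $k$. Their argument against (1) is that positive correlation within groups brings its coverage below $1-\alpha$. They prove this in the limit $n\to\infty$, with $k$ and $\alpha$ fixed.

Does the conclusion hold for a given $n$? Positive correlation increases the variance of $\overline X$ and decreases $\mathbb ES_n^2$, so one expects that it does. But $\overline X$ and $S_n$ are no longer independent, and their dependence can outweigh both effects.

Walsh [2] solved the equicorrelated case, in which $\overline X$ and $S_n$ remain independent. Hotelling [3] studied the extreme tail of the $t$ statistic under nonstandard conditions, and Gastwirth and Rubin [4] gave asymptotic levels under serial dependence. The closest result is that of Bakirov and Székely [5]. For independent normal observations with arbitrary variances, they showed that the worst case lies in a finite family, and that (1) is conservative for $\alpha\le0.083$. We prove counterparts for equal variances and arbitrary nonnegative correlations. We know of no earlier finite-sample result for this class.

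Section 2 states the theorems and lemmas, and Section 3 proves them. Section 4 treats the grouped model of [1] and a stronger form of positive dependence. Section 5 gives numerical examples, and Section 6 lists what remains open.

## 2 Main Theorems

We may take $\theta=0$ and $\sigma=1$. The probability that (1) misses $\theta$ is
$$
R(\Sigma)=\mathbb P\big((\mathbf 1'X)^2>\tau|X|^2\big),\qquad \tau=\frac{nt^2}{n-1+t^2}\in(0,n).
$$
For $0\le h\le n-1$ put
$$
s_h=\sqrt{n-h}+h,\qquad \lambda_h=\frac{s_h^2}{\tau}-h-1,\qquad \tau_h=n-(\sqrt{n-h}-1)^2 .
$$
Then $\tau_h$ increases with $h$, $\tau_1=2\sqrt{n-1}$, and
$$
\lambda_0=\frac{n-1}{t^2},\qquad \lambda_h-\lambda_0=\frac{h(\tau_h-\tau)}{\tau}. \tag{2}
$$

Two families of matrices are important. Under $\Sigma^{(h)}$, the first $n-h$ observations are independent, and each of the others equals their sum divided by $\sqrt{n-h}$. Then $\mathbf 1'X=s_hZ$ and $|X|^2=(h+1)Z^2+\chi^2_{n-h-1}$, with $Z$ standard normal and independent of the chi-square variable. Hence
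$$
R_h:=R(\Sigma^{(h)})=\mathbb P(\lambda_hZ^2>\chi^2_{n-h-1}),\qquad R_0=\alpha .
$$
Under $\Sigma_\omega$, for $0\le\omega\le1$, the first $n-1$ observations are independent and $\rho_{in}=\omega/\sqrt{n-1}$ for $i<n$. Thus $\Sigma_1=\Sigma^{(1)}$.

The first theorem confirms the common belief at ordinary levels.

**Theorem 1.** *Let $n\ge3$ and $\tau\le\tau^*:=1+2(n-1)^{3/2}/n$. Then $R(\Sigma)\ge\alpha$ for all $\Sigma\in\mathcal C_n$, strictly if $\Sigma\ne I$ is positive definite. The hypothesis holds for every $n\ge3$ when $\alpha\ge0.02$. For $n=3$ and $\alpha=0.01$, however, $R_1=0$.*

The second locates the exact level at which it fails.

**Theorem 2.** *Let $n\ge5$. Then $R(\Sigma)\ge\alpha$ for all $\Sigma\in\mathcal C_n$ if and only if $R_1\ge\alpha$. Equivalently, $\alpha\ge\alpha_n$, where $\alpha_n$ is the unique root in $(0,1)$ of*
$$
\frac{(1+\sqrt{n-1})^2}{n}\left(1+\frac{n-1}{t^2_{n-1,1-\alpha/2}}\right)=2+\frac{n-2}{t^2_{n-2,1-\alpha/2}}. \tag{3}
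$$
*As $n\to\infty$, $\alpha_n\sim\pi^{-1/2}n^{-1/4}e^{-\sqrt n-3/2}$. For $n=3,4$, the inequality $R(\Sigma)\ge\alpha$ holds on $\mathcal C_n$ if and only if it holds for every $\Sigma_\omega$.*

The third describes what happens beyond that level.

**Theorem 3.** *For $n\ge100$ and every $\alpha\in(0,1)$,*
$$
\min_{\Sigma\in\mathcal C_n}R(\Sigma)=\min_{0\le h\le n-2}R_h .
$$
*For every $n\ge3$, the left side is zero if and only if $\tau\ge\min_h s_h^2/(h+1)$.*

So overcoverage becomes possible at $t^2\sim2\sqrt n$, and coverage one at $t^2\sim4\sqrt n$.

To state the lemmas, let $n\ge2$ and let $\Sigma\in\mathcal C_n$ be positive definite. Put
$$
J=\frac{\mathbf 1\mathbf 1'}{\tau}-I,\qquad J^{-1}=\frac{\mathbf 1\mathbf 1'}{n-\tau}-I,\qquad a=\sum_{i\ne j}\rho_{ij}.
$$
The matrix $J\Sigma$ has one positive eigenvalue $\lambda$ and negative eigenvalues $-\mu_1,\dots,-\mu_{n-1}$. Therefore
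$$
R(\Sigma)=\mathbb P\Big(\lambda Z^2>\sum_i\mu_iZ_i^2\Big)
$$
with independent standard normal variables. Normalize the eigenvector $y$ of $\lambda$ by $\mathbf 1'y=n-\tau$, and put $b=\mathbf 1-y=J^{-1}y$. Then
$$
\Sigma y=\lambda b,\qquad \mathbf 1'b=\tau,\qquad B:=y'b=\tau-|b|^2=y'\Sigma y/\lambda>0, \tag{4}
$$
and $\lambda$ is the unique positive solution of
$$
\lambda\,\mathbf 1'(\Sigma+\lambda I)^{-1}\mathbf 1=n-\tau. \tag{5}
$$
On $b^\perp$ the form $-J^{-1}$ is positive definite, and the $\mu_i$ are the eigenvalues of $\Sigma$ relative to it.

The proofs turn on the signs of the entries of $y$. Let $H=\{j:y_j<0\}$, $h=|H|$, $N=n-h$ and $\beta=s_h/\tau$. Write $x_j=-y_j$ for $j\in H$, and let $y_+$ be the positive part of $y$. Write $y_+'X=r\zeta$ with $r>0$ and $\zeta$ standard normal, and put
$$
p=\mathbf 1'y_+/\sqrt N,\qquad \omega_j=\operatorname{Cov}(X_j,\zeta).
$$
Since the correlations are nonnegative,
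$$
r\ge|y_+|\ge p>0,\qquad 0\le\omega_j\le1 .
$$

**Lemma 1.** *We have $\sum\mu_i=n-1+\lambda-\lambda_0-a/\tau\le n-1-a/n$. If $h\ge1$, then $a>2$.*

**Lemma 2.** *We have*
$$
\lambda-\lambda_h\ge2\beta(r-p)+(\beta\sqrt N-1-\beta p)^2+\sum_{j\in H}\big[(1-\beta-\beta x_j)^2+2\beta x_j(1-\omega_j)\big].
$$
*In particular $\lambda\ge\lambda_h$. If $\lambda<\lambda_0$, then $h\ge1$ and $\tau>\tau_h$.*

**Lemma 3.** *Let $\lambda>0$ and $\mu_1,\dots,\mu_{n-1}\ge0$ be arbitrary, and let $R=\mathbb P(\lambda Z^2>\sum\mu_iZ_i^2)$.*

*(a) If $\bar\mu$ is the mean of the $\mu_i$, then $R\ge\mathbb P(\lambda Z^2>\bar\mu\chi^2_{n-1})$, strictly unless the $\mu_i$ are equal. In particular, $\sum\mu_i\le t^2\lambda$ implies $R\ge\alpha$.*

*(b) Let $2\le d\le n-1$, $0<\ell\le\lambda$ and $0\le\varepsilon\le(d-1)(\lambda-\ell)/(1+\ell)$. Suppose that $\sum\mu_i\le d+\varepsilon$ and that the $n-1-d$ smallest $\mu_i$ have sum at most $\varepsilon$. Then $R\ge\mathbb P(\ell Z^2>\chi^2_d)$.*

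**Lemma 4.** *Let $n\ge3$, $h=1$, $\lambda_1>0$ and $\lambda<\lambda_0$. Then $R(\Sigma)\ge R(\Sigma_\omega)$ for some $\omega$. The eigenvalues of this $J\Sigma_\omega$ are $\bar\lambda\in(0,\lambda_0)$, $-\bar\varepsilon$, and $-1$ repeated $n-2$ times, where*
$$
0\le\bar\varepsilon<1,\qquad \bar\varepsilon\Big(1-\frac{\bar\lambda}{2\lambda_0}\Big)\le\bar\lambda-\lambda_1. \tag{6}
$$

**Lemma 5.** *If $n\ge3$ and $R_1\ge\alpha$, then $\tau-\tau_1\le\sqrt{n(n-\tau)}/(n-\frac32)$.*

Lemma 3(a) is a classical bound; see Hájek [6]. The logarithmic transformation used for Lemma 5 comes from Wallace [7].

## 3 Proofs

We first note that $R$ is continuous on $\mathcal C_n$. Indeed, $X'JX$ has no atom at zero unless the form $J$ vanishes on the range of $\Sigma$. Since $J$ is negative definite on a hyperplane, this would force $\Sigma$ to have rank one. Then $\Sigma=\mathbf 1\mathbf 1'$, but $\mathbf 1'J\mathbf 1>0$.

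It therefore suffices to prove the lower bounds for positive definite $\Sigma$. By continuity, our examples of overcoverage also persist for nearby positive definite matrices with strictly positive entries, as required in [1].

**Proof of Lemma 1.** The identity follows from $\lambda-\sum\mu_i=\operatorname{tr}J\Sigma=(n+a)/\tau-n$. Jensen's inequality in (5) gives $n-\tau\ge n\lambda/(1+a/n+\lambda)$. That is, $\lambda\le\lambda_0(1+a/n)$, which gives the stated bound.

Suppose that every row sum of $\Sigma-I$ is at most 1, and put $C=(\Sigma-I)/(1+\lambda)$. Then $y$ is a positive multiple of
$$
(I+C)^{-1}\mathbf 1=\sum_{j\ge0}C^{2j}(\mathbf 1-C\mathbf 1),
$$
which has positive entries. So if $h\ge1$, some row sum exceeds 1. Adding the corresponding column gives $a>2$. ∎

**Proof of Lemma 2.** Expanding $\operatorname{Var}(\beta y'X-\lambda\zeta)\ge0$ and using (4), we obtain
$$
\lambda+\tau\beta^2\ge2\beta\Big(r-\sum_Hx_j\omega_j\Big)+\beta^2|b|^2 .
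$$
By the Cauchy–Schwarz inequality, $|b|^2\ge(\sqrt N-p)^2+\sum_H(1+x_j)^2$. Now complete the squares:
$$
\begin{aligned}
2\beta r+\beta^2(\sqrt N-p)^2&=2\beta(r-p)+(\beta\sqrt N-1-\beta p)^2+2\beta\sqrt N-1,\\
\beta^2(1+x_j)^2-2\beta x_j\omega_j&=(1-\beta-\beta x_j)^2+2\beta x_j(1-\omega_j)+2\beta-1 .
\end{aligned}
$$
The constant terms combine to $2\beta s_h-(h+1)-\tau\beta^2=\lambda_h$. The last assertion follows from (2). ∎

**Proof of Lemma 3.** Craig's formula [8] states that
$$
\mathbb P(|Z|>z)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\phi)}\,d\phi,\qquad z\ge0 .
$$
Hence, for $V\ge0$ independent of $Z$,
$$
\mathbb P(Z^2>V)=\frac2\pi\int_0^{\pi/2}\mathbb E\,e^{-V/(2\sin^2\phi)}\,d\phi. \tag{7}
$$
So it suffices to compare Laplace transforms. Part (a) follows from the strict concavity of $\mu\mapsto\log(1+s\mu)$ for $s>0$.

For (b), let $\varepsilon'\le\varepsilon$ be the sum of the $n-1-d$ smallest $\mu_i$. Concavity gives
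$$
\sum\log(1+s\mu_i)\le s\varepsilon'+d\log\Big(1+s+\frac{s(\varepsilon-\varepsilon')}{d}\Big)\le s\varepsilon+d\log(1+s).
$$
Put $K=(d-1)/(1+\ell)$ and let $V\sim\chi^2_d$. By (7), $R\ge\mathbb P(\lambda Z^2>V+\varepsilon)\ge g(\lambda)$, where
$$
g(u)=\mathbb P\big(Z^2>K+(V-K\ell)/u\big),\qquad u\ge\ell .
$$
For $u>\ell$, the derivative $g'(u)$ has the sign of the mean of $v-K\ell$ under the density proportional to
$$
v^{d/2-1}\big(v+K(u-\ell)\big)^{-1/2}e^{-(1+1/u)v/2}.
$$
The ratio of this function to $v^{(d-3)/2}e^{-(1+1/\ell)v/2}$ is increasing, and the latter gamma law has mean $K\ell$. Thus $g'\ge0$, and $R\ge g(\ell)=\mathbb P(\ell Z^2>\chi_d^2)$. ∎

**Proof of Lemma 4.** Relabel so that $H=\{n\}$, and write $x=x_n$ and $Y=\sqrt Np$. Then $N=n-1$, $b_n=1+x$ and $N-Y=\tau-b_n$. Lemma 2 gives $\tau>\tau_1$.

Let $\bar y$ be $y$ with its first $N$ entries replaced by their mean. Put
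$$
\bar B=\bar y'(\mathbf 1-\bar y)=Y-p^2-xb_n=\tau-b_n^2-(\tau-b_n)^2/N\ \ge B .
$$
We shall choose $\omega$ so that $\bar y$ is an eigenvector of $J\Sigma_\omega$.

*Step 1: a bound on $b_n$.* Since $\lambda b_n=\operatorname{Cov}(X_n,y'X)$, we have $\lambda b_n^2\le B$. As $\lambda\ge\lambda_1$, it follows that $F(b_n)\le0$, where
$$
F(z)=(1+\lambda_1)z^2+(\tau-z)^2/N-\tau .
$$
The function $F$ is convex, $F(1/\beta)=0$, and $F'(1/\beta)=2(1+\lambda_1-N^{-1/2})/\beta>0$. Hence $b_n\le1/\beta$, which is equivalent to $b_n\le\sqrt N-p$. Also $p-x$ is a decreasing affine function of $b_n$ with value $\lambda_1/\beta$ at $1/\beta$. So $p>x$.

*Step 2: the choice of $\omega$.* We have $r^2=\operatorname{Var}(y'X+xX_n)=\lambda(B+2xb_n)+x^2$. Therefore
$$
\lambda\ge\bar\lambda:=\frac{p^2-x^2}{\bar B+2xb_n}>0 .
$$
Set $\omega=(x+\bar\lambda b_n)/p$. The inequality $\omega\le1$ is equivalent to $pb_n\le Y-p^2$, which holds by Step 1. Substitution gives $\Sigma_\omega\bar y=\bar\lambda(\mathbf 1-\bar y)$, so $\bar\lambda$ is the positive eigenvalue of $J\Sigma_\omega$.

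The plane spanned by $\mathbf 1$ and the coordinate vector $e_n$ is invariant under $J\Sigma_\omega$, which equals $-I$ on its orthogonal complement. With $\omega_*=\tau_1/\tau$, the trace and determinant on the plane give
$$
\bar\lambda-\bar\varepsilon=\lambda_0-1+\omega_*\omega=\lambda_1-\omega_*(1-\omega),\qquad \bar\lambda\bar\varepsilon=\lambda_0(1-\omega^2).
$$
Since $\bar\lambda<\lambda_0$, we get $\bar\varepsilon<1$. The characteristic polynomial on the plane takes the value $\lambda_0\omega(\omega-\omega_*)$ at $\lambda_0$. This value is positive, so $\omega>\omega_*$. Thus
$$
\omega_*(1-\omega)=\frac{\omega_*}{1+\omega}\cdot\frac{\bar\lambda\bar\varepsilon}{\lambda_0}\le\frac{\bar\lambda\bar\varepsilon}{2\lambda_0},
$$
which proves (6).

*Step 3: the smallest $\mu_i$.* The Rayleigh quotient at $e_n-(b_n/B)y\in b^\perp$ gives
$$
\min_i\mu_i\le\frac{1-\lambda b_n^2/B}{b_n^2/B-(J^{-1})_{nn}} .
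$$
For $\Sigma_\omega$ the corresponding vector is an eigenvector, so the same expression with $\bar\lambda,\bar B$ equals $\bar\varepsilon$. Both numerators are nonnegative and both denominators are positive. As $\lambda\ge\bar\lambda$ and $B\le\bar B$, we obtain $\min_i\mu_i/\lambda\le\bar\varepsilon/\bar\lambda$.

*Step 4: the sum of the $\mu_i$.* Summing the first $N$ rows of $\Sigma y=\lambda b$ gives $x\sum_{i<n}\rho_{in}\ge Y-\lambda(N-Y)$. Since $a\ge2\sum_{i<n}\rho_{in}$,
$$
\frac{\sum\mu_i}{\lambda}\le1+\frac{2(N-Y)}{\tau x}+\frac{n(\tau-1)-2Y/x}{\tau\lambda}. \tag{8}
$$
For $\Sigma_\omega$ this is an equality, with $\bar\lambda$ in place of $\lambda$. Moreover,
$$
\omega\big(Y/\sqrt N-\sqrt Nx\big)=\mathbf 1'(\Sigma_\omega-I)\bar y=\tau(\bar\lambda-\lambda_0)<0,
$$
so $Y/x<N$. The last numerator in (8) therefore exceeds $n(\tau-3)+2$, which is positive because $\tau>2\sqrt{n-1}$. Hence
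$$
\frac{\sum\mu_i}{\lambda}\le E:=\frac{n-2+\bar\varepsilon}{\bar\lambda}.
$$

Finally, let $\psi(z)=\log(1+sz)$ with $s>0$. The function $z\mapsto\psi(z)+(n-2)\psi\big(\frac{E-z}{n-2}\big)$ increases for $z\le E/(n-1)$, and $\bar\varepsilon/\bar\lambda$ lies in this range. By concavity and Steps 3 and 4,
$$
\sum\psi(\mu_i/\lambda)\le\psi(\bar\varepsilon/\bar\lambda)+(n-2)\psi(1/\bar\lambda).
$$
Now (7) gives $R(\Sigma)\ge R(\Sigma_\omega)$. ∎

**Proof of Theorem 1.** If $\lambda\ge\lambda_0$, Lemmas 1 and 3(a) give $R(\Sigma)\ge\alpha$, strictly when $a>0$.

Suppose $\lambda<\lambda_0$. We have $\tau^*\le\tau_2$, because $(n-1)^3\le n^2(n-2)$. So Lemma 2 gives $h=1$ and $t^2>\tau>2$. The hypothesis $\tau\le\tau^*$ is equivalent to $(n-1)\lambda_1\ge(n-2)\lambda_0$, so Lemma 4 applies. By (6), $\bar\varepsilon\le2(\bar\lambda-\lambda_1)$, and hence
$$
\frac{n-2+\bar\varepsilon}{\bar\lambda}\le\max\Big\{\frac{n-2}{\lambda_1},\,2\Big\}\le t^2 .
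$$
Since $\bar\varepsilon<1$, Lemma 3(a) gives $R(\Sigma_\omega)>\alpha$.

With $v=\sqrt{n-1}$, the hypothesis reads $t^2\le1+2v(v^2+1)/(v-1)^2$. The right side exceeds 50 for $n=3$, 26 for $n=4$, and 14.5 for all $n$. These bounds exceed the squares of $t_{2,0.99}\approx6.965$, $t_{3,0.99}\approx4.541$ and $t_{4,0.99}\approx3.747$, respectively. The quantiles decrease with the degrees of freedom, so $\alpha\ge0.02$ suffices.

For $n=3$ we have $\tau=3(1-\alpha)^2$. At $\alpha=0.01$ this exceeds $s_1^2/2=(3+2\sqrt2)/2$, so $\lambda_1<0$ and $R_1=0$. ∎

**Proof of Lemma 5.** Let $L_\nu=\log(1+Z^2/\chi^2_\nu)$. The density of $(\nu-\frac12)L_\nu$ is proportional to $e^{-z/2}\sinh(z/(2\nu-1))^{-1/2}$. Since $z\coth z$ increases, these densities have a monotone likelihood ratio, and $(\nu-\frac12)L_\nu$ increases stochastically with $\nu$.

The hypothesis implies $\lambda_1>0$. Put $l_i=\log(1+1/\lambda_i)$, so that $R_i=\mathbb P(L_{n-1-i}>l_i)$ for $i=0,1$. Then $R_1\ge R_0$ implies $(n-\frac52)l_1\le(n-\frac32)l_0$. That is,
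$$
\frac1{l_0}-\frac1{l_1}\le\frac{1}{(n-\frac32)l_0}.
$$
As a function of $1/l$, the quantity $1/(e^l-1)$ has derivative $l^2/(4\sinh^2(l/2))$, so it is increasing and convex. Therefore
$$
(n-\tfrac32)(\lambda_0-\lambda_1)\le\frac{l_0}{4\sinh^2(l_0/2)}\le\frac1{2\sinh(l_0/2)}=\sqrt{\lambda_0(1+\lambda_0)} .
$$
Multiplying by $\tau$ gives the result. ∎

**Proof of Theorem 2.** Necessity is clear. Assume $R_1\ge\alpha$, so that $\lambda_1>0$. By Lemma 3(a) we need only consider $\Sigma$ with $\sum\mu_i>t^2\lambda$. By Lemmas 1 and 2, such a matrix has $\lambda<\lambda_0$, $h\ge1$ and $\tau>\tau_h$.

*Step 1: $h=1$.* For $n=3,4$ this follows from $\tau<s_1^2/2<\tau_2$. Lemma 4 then proves the assertion for these two sample sizes.

Let $n\ge5$ and suppose $h\ge2$. Put $u=\tau-\tau_2>0$ and $w=\sqrt{n-2}$. Lemma 5 gives
$$
u<\frac{\sqrt n\,(w-1)}{n-\frac32}-1+2(\sqrt{n-1}-w)<\frac1{2n-3}. \tag{9}
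$$
The second inequality uses $w\sqrt n\le n-1$ and $2(\sqrt{n-1}-w)<1/w<\sqrt n/(n-\frac32)$. Since $\tau_3-\tau_2>1/3$, we must have $h=2$.

We claim that $(t^2-1)u<1$. Here
$$
t^2-1=\frac{n(2w+u)}{(w-1)^2-u}.
$$
For $n\ge11$, (9) bounds the product by $\frac{11}{19}\cdot\frac{6+1/19}{4-1/19}<1$. For $n=5,\dots,10$, the middle expression in (9) is below $0.004$, $0.017$, $0.022$, $0.024$, $0.024$, $0.024$, respectively. This gives $t^2-1<35$ and proves the claim.

By Lemma 2 and (2), $\lambda_0-\lambda\le2u/\tau$. Lemma 1 now gives the contradiction
$$
\sum\mu_i-t^2\lambda=(t^2-1)(\lambda_0-\lambda)-\frac a\tau\le\frac{2(t^2-1)u-a}{\tau}<0 .
$$

*Step 2: the matrix $\Sigma_\omega$ of Lemma 4.* By Lemma 3(b) with $d=n-2$ and $\ell=\lambda_1$, we have $R(\Sigma_\omega)\ge R_1\ge\alpha$ provided that
$$
\bar\varepsilon\le K(\bar\lambda-\lambda_1),\qquad K=\frac{n-3}{1+\lambda_1}.
$$
For $n\ge6$ this follows from (6), since $K>(n-3)\tau_1/n>2$.

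For $n=5$, Theorem 1 allows us to assume $\tau>4.2$. Then $\lambda_1<1/7$ and $K>7/4$. Also $\lambda_1>0$ gives $\tau<4.5$, so $\bar\varepsilon\le2(\lambda_0-\lambda_1)<2/9$. If $3+\bar\varepsilon\le t^2\bar\lambda$, Lemma 3(a) applies. Otherwise $\bar\lambda/\lambda_0<29/36$, and (6) gives $\bar\varepsilon\le\frac{72}{43}(\bar\lambda-\lambda_1)$. This suffices, since $\frac{72}{43}<\frac74$.

*Step 3: the threshold.* The equation $R_1=\alpha$ is (3). Put $M=s_1^2$, so that $M/2<n<M$. Under $I$ and $\Sigma^{(1)}$, the statistic $(\mathbf 1'X)^2/|X|^2$ has densities
$$
f_0(z)\propto z^{-1/2}(n-z)^{(n-3)/2},\qquad f_1(z)\propto z^{-1/2}(M-2z)^{(n-4)/2}(M-z)^{-(n-1)/2},
$$
on $(0,n)$ and $(0,M/2)$ respectively. Twice the logarithmic derivative of $f_1/f_0$ is
$$
-\frac{2(n-4)}{M-2z}+\frac{n-1}{M-z}+\frac{n-3}{n-z}.
$$
This rational function has at most two zeros, one of which lies in $(n,M)$, and it tends to $-\infty$ as $z\uparrow M/2$. Hence $f_1/f_0$ is unimodal, and $\{f_1>f_0\}$ is an interval.

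As a function of $\tau$, the difference $R_1-R_0$ therefore rises, falls, and rises again to zero at $\tau=n$. It is positive for $\tau\le\tau_1$ and negative for $\tau\ge M/2$. So it has exactly one zero in $(0,n)$.

By Theorem 1 and (9), this zero lies between $\tau^*$ and $\tau_2+1/(2n-3)$. It is thus $2\sqrt n+1+o(1)$. For such $\tau$, integrating $f_0$ gives
$$
\alpha_n\sim\sqrt{\frac{2}{\pi\tau}}\Big(1-\frac\tau n\Big)^{(n-1)/2}\sim\pi^{-1/2}n^{-1/4}e^{-\sqrt n-3/2}.\qquad ∎
$$

**Proof of Theorem 3.** Note that $\lambda_{n-1}>0$. If some $\lambda_j\le0$, then $R_j=0$ and both assertions hold. Otherwise, Lemmas 1, 2 and 3(a) give
$$
R(\Sigma)\ge\mathbb P\big(\min_j\lambda_j\,Z^2>\chi^2_{n-1}\big)>0 .
$$
This proves the second assertion. For the first, let $n\ge100$ and assume that all $\lambda_j>0$. We may also assume $\lambda<\lambda_0$, since otherwise $R(\Sigma)\ge R_0$.

*Step 1: the range of the parameters.* Take $i=\lfloor\sqrt n\rfloor$ and $q=\sqrt{n-i+1}-1$, so that $\sqrt n-2<q\le\sqrt n-1.4$. Since $\lambda_{i-1}>0$,
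$$
\tau<\frac{(q+i)^2}{i}=4q+\frac{(q-i)^2}{i}<4(\sqrt n-1).
$$
Put $w=\sqrt N-1$. The inequality $\tau>\tau_h$ says that $w^2>n-\tau$, so $w>\sqrt n-2\ge8$. It follows that
$$
N>\tau>\tau_1>19,\qquad 1-\beta>\frac w\tau>\frac29,\qquad \beta\sqrt N\ge\frac n\tau>\frac52. \tag{10}
$$
Define
$$
\Delta=\lambda-\lambda_h,\qquad \Omega=\sum_H\omega_j,\qquad Q=s_h-\frac{\sqrt Np}{r}-\Omega,\qquad \varepsilon=\Delta+2\beta Q .
$$
Then $Q\ge0$ and
$$
\frac{(\sqrt Np/r+\Omega)^2}{\tau}=\frac{(s_h-Q)^2}{\tau}\ge\lambda_h+h+1-2\beta Q. \tag{11}
$$
We verify the hypotheses of Lemma 3(b) with this $\varepsilon$, $d=N-1$ and $\ell=\min(\lambda_1,\lambda_h)$.

*Step 2: the sum of the $\mu_i$.* Nonnegativity of the correlations gives $\operatorname{Cov}(\mathbf 1'X,\zeta)\ge\sqrt Np/r+\Omega$. By (11),
$$
\sum\mu_i=\lambda+n-\operatorname{Var}(\mathbf 1'X)/\tau\le N-1+\varepsilon .
$$

*Step 3: the $h$ smallest $\mu_i$.* Let $U$ be the space with orthonormal basis $y_+/|y_+|$ and $e_j$, $j\in H$. Put $s=\sqrt Np/|y_+|$, $v=(s,1,\dots,1)'$ and $\kappa=r/|y_+|\ge1$.

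In this basis the form $J^{-1}$ has matrix $vv'/(n-\tau)-I$. Its inverse is $vv'/\tau'-I$, where $\tau'=\tau-N+s^2$. We have $\tau'>0$ because $y\in U$ and $y'J^{-1}y>0$. Also $\tau'\le\min(\tau,s^2)$, because $s^2\le N$ and $\tau\le N$.

The decomposition $U=\mathbb Ry\oplus(U\cap b^\perp)$ is orthogonal for both $\Sigma$ and $J^{-1}$. Write $\Sigma_U$ for the matrix of $\Sigma$ on $U$. The trace of $\Sigma$ relative to $-J^{-1}$ on the $h$-dimensional space $U\cap b^\perp$ is then
$$
\lambda-\operatorname{tr}\big[(vv'/\tau'-I)\Sigma_U\big]\le\lambda+h+\kappa^2-\frac{(s\kappa+\Omega)^2}{\tau'}\le\lambda+h+1-\frac{(s+\Omega)^2}{\tau}.
$$
The first inequality bounds the variance $v'\Sigma_Uv$ below by the squared covariance with $\zeta$. The second uses that the middle expression decreases in $\kappa$, since $\tau'\le s^2$.

As $s\ge\sqrt Np/r$, (11) shows that this trace is at most $\varepsilon$. By Ky Fan's minimum principle, so is the sum of the $h$ smallest $\mu_i$.

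*Step 4: the size of $\varepsilon$.* Put $\eta=1-p/r\in[0,1)$, so that $Q=\sqrt N\eta+\sum_H(1-\omega_j)$. By (10), the first two terms in Lemma 2 have sum at least
$$
\eta\big[2\beta p+(\beta\sqrt N-1-\beta p)^2\big]\ge\eta(2\beta\sqrt N-3)\ge\tfrac25\cdot2\beta\sqrt N\eta .
$$
The term indexed by $j$ is at least
$$
(1-\omega_j)\big[(1-\beta-\beta x_j)^2+2\beta x_j\big]\ge(1-\omega_j)(1-\beta)^2 .
$$
Using (10) again,
$$
\varepsilon\le\max\Big\{\frac72,\ \frac{1+\beta^2}{(1-\beta)^2}\Big\}\Delta\le\frac{65}{72}\,\tau\Delta .
$$
On the other hand, $1+\ell\le(n-\tau+\tau_1)/\tau<(w^2+2w+4)/\tau$. Therefore
$$
\frac{d-1}{1+\ell}>\frac{w^2+2w-1}{w^2+2w+4}\,\tau>\frac{79}{84}\,\tau>\frac{65}{72}\,\tau .
$$
Since $\Delta\le\lambda-\ell$, Lemma 3(b) applies. It gives
$$
R(\Sigma)\ge\mathbb P(\ell Z^2>\chi^2_{N-1})\ge\min(R_1,R_h).\qquad ∎
$$

## 4 Extensions

Additional structure enlarges the range of levels. In both situations below, $\Sigma\in\mathcal C_n$ is positive definite and $\Sigma\neq I$. We show that $\lambda\ge\lambda_0$, which gives $R(\Sigma)>\alpha$ by Lemmas 1 and 3(a).

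### Situation 1

Suppose the observations form independent groups of sizes at most $k$, where $k\ge2$. The groups may have different sizes and correlations. *Then $R(\Sigma)>\alpha$ whenever*
$$
c:=\frac{t^2}{n-1+t^2}\le\frac{2\sqrt{k-1}}{k}.
$$
This is a finite-sample form of Theorem 3 of [1], and for pairs it covers every level.

To prove it, note that $\lambda_0=(1-c)/c$. For a group of size $k'\ge2$ with matrix $\Sigma_g$, apply Lemma 2 with $k'$ and $ck'$ in place of $n$ and $\tau$. Since $ck'\le2\sqrt{k'-1}$, the positive eigenvalue for this group is at least $\lambda_0$. The left side of (5) increases with $\lambda$, so
$$
\lambda_0\mathbf 1'(\Sigma_g+\lambda_0I)^{-1}\mathbf 1\le k'(1-c).
$$
A group of size one gives equality. Summing over the groups and using (5) again gives $\lambda\ge\lambda_0$.

For $k\ge3$, some restriction on the level is needed for every number $m$ of groups. If each group has the $k\times k$ matrix $\Sigma^{(1)}$, then $(\mathbf 1'X)^2\le\frac m2(k+2\sqrt{k-1})|X|^2$. The coverage is therefore one when $c\ge\frac12+\sqrt{k-1}/k$.

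### Situation 2

Suppose all partial correlations are nonnegative, so that $\Sigma^{-1}$ has nonpositive off-diagonal entries. This is the Gaussian MTP$_2$ condition [9], and it includes AR(1) sequences with positive coefficient. *Then $R(\Sigma)>\alpha$ at every level.*

Indeed, $I+\lambda\Sigma^{-1}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence
$$
G=(\Sigma+\lambda I)^{-1}=\lambda^{-1}\big[I-(I+\lambda\Sigma^{-1})^{-1}\big]
$$
has nonpositive off-diagonal entries. It follows that
$$
(1+\lambda)\mathbf 1'G\mathbf 1\le\operatorname{tr}\big[G(\Sigma+\lambda I)\big]=n .
$$
By (5), this says that $\lambda\ge\lambda_0$.

## 5 Numerical Examples

The following values are computed from (3) and the closed forms of Student's distribution.

| $n$ | 5 | 6 | 10 |
|---|---|---|---|
| critical $\tau$ | 4.36 | 4.92 | 6.63 |
| $\alpha_n$ | 0.0064 | 0.0050 | 0.0023 |

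For $n=3$, let $X_1,X_2$ be independent and let $X_3-\theta=(X_1+X_2-2\theta)/\sqrt2$. The interval (1) then covers $\theta$ with probability one at every level above 98.56%.

For $n=100$, the minimum in the second part of Theorem 3 is attained at $h=9$ and equals about 34.37. Under $\Sigma^{(9)}$, the absolute value of the $t$ statistic never exceeds 7.21.

## 6 Discussion

At levels up to 98%, the objection in [1] to the interval (1) holds for every sample size and every pattern of nonnegative correlations. At higher levels it can fail. For $n\ge5$ it first fails when one observation is the normalized sum of all the others.

Two questions remain. For $n=3,4$, we have reduced the critical level to a one-parameter problem but have not solved that problem. The bound $n\ge100$ in Theorem 3 comes from our estimates, and we do not know the smallest sample size for which the formula holds. Our proofs also rely on normality and equal variances.

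## References

[1] Y. Zhang and X. Fang. On the lengths of $t$-based confidence intervals. arXiv:1812.03214, 2018.

[2] J. E. Walsh. Concerning the effect of intraclass correlation on certain significance tests. *Ann. Math. Statist.* 18:88–96, 1947.

[3] H. Hotelling. The behavior of some standard statistical tests under nonstandard conditions. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1:319–359, 1961.

[4] J. L. Gastwirth and H. Rubin. Effect of dependence on the level of some one-sample tests. *J. Amer. Statist. Assoc.* 66:816–820, 1971.

[5] N. K. Bakirov and G. J. Székely. Student's $t$-test for Gaussian scale mixtures. *J. Math. Sci.* 139:6497–6505, 2006.

[6] J. Hájek. Inequalities for the generalized Student's distribution and their applications. *Selected Transl. Math. Statist. Probab.* 2:63–74, 1962.

[7] D. L. Wallace. Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* 30:1121–1130, 1959.

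[8] J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575, 1991.

[9] S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* 52/53:419–438, 1983.
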